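\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{A short proof of the data-driven conditions for absolute stabilization with quadratic Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luppi, De Persis and Tesi gave linear matrix inequalities for the absolute stabilization of a plant whose nonlinearity obeys one known quadratic constraint. The inequalities are built from noiseless samples of the input, the state and the nonlinearity. If the state block of the constraint is positive semidefinite, they are feasible exactly when some gain generated by the data admits a quadratic Lyapunov function. If it is negative semidefinite, they are sufficient. We give a short, self-contained proof of this theorem. The appeal to the lossless $S$-procedure is replaced by one maximization over a compact set and the parallelogram law. The regularity and rank hypotheses of the original statement are not needed.
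\end{abstract}

\section{Introduction}
The absolute stability problem asks whether a linear plant remains stable in feedback with every nonlinearity of a given class. When the plant is unknown, one may try to enforce this property directly from measurements. Building on \cite{willems}, De Persis and Tesi \cite{formulas} expressed the closed loop of a linear system through data matrices. Luppi, De Persis and Tesi \cite{luppi} carried this representation over to nonlinearities that obey a quadratic constraint. Their main result \cite[Theorem 1]{luppi} reduces the search for a gain and a quadratic Lyapunov function to a linear matrix inequality (LMI).

The difficult direction of that result is necessity. A Lyapunov inequality that holds only on the cone defined by the constraint must be turned into one that holds on the whole space. In \cite{luppi} this is done by quoting the losslessness of the $S$-procedure, also called the $S$-lemma \cite{yakubovich}. The treatment of Lur'e systems by van Waarde and Camlibel \cite[Section V]{matrixfinsler} quotes it at the same point. Later work on data-driven control dispenses with regularity (Slater) conditions by means of Petersen's lemma \cite{petersen} or of matrix versions of the $S$-lemma \cite{qmi}.

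A complete proof along the lines of \cite{luppi} therefore includes a proof of the $S$-lemma. The survey \cite{survey} presents three. They rest, respectively, on Dines' convexity theorem \cite{dines} and a separating hyperplane, on semidefinite duality and a rank-one decomposition \cite{sturm}, and on Yuan's lemma \cite{yuan}. Another proof uses dual cones \cite{hauser}. Recent accounts of such theorems of the alternative rely on Dines' theorem \cite{wang}, or on a minimax theorem and a rank bound \cite{peregudin}.

\textbf{Contribution.} We prove all of \cite[Theorem 1]{luppi} without any of these tools. We choose the smallest multiplier that works on the set where the Lyapunov function fails to decrease by a fixed margin. The resulting quadratic form has a local maximum, and a quadratic form with a local maximum is negative semidefinite. This settles necessity in a few lines. The rest of the theorem follows from one identity.

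What we contribute is the proof. The LMIs and the change of variables come from \cite{luppi,formulas}, and the identity is the usual completion of squares behind the Schur complement \cite{boyd}. Taking a multiplier to be an extreme value of the quotient of two forms is an old device in the literature on Finsler's theorem \cite{finsler}, which is surveyed in \cite{uhlig}. The passage from local to global optimality for quadratic functions is familiar from trust-region problems \cite{more}. We are not aware of an earlier proof that combines these two ideas as we do below.

\textbf{Structure.} Section \ref{sec:framework} fixes the setting. Section \ref{sec:main} contains the theorem and its proof, a comparison with earlier arguments, and the continuous-time case. Section \ref{sec:relax} applies the same proof when the matrix through which the nonlinearity enters is unknown. Section \ref{sec:concl} concludes.

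\section{Framework and problem formulation}\label{sec:framework}
The plant is
\begin{equation}\label{plant}
x^+=Ax+Bu+Lv,\qquad v=f(t,Hx),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $v\in\R^q$ and $n,q\ge1$. The matrices $L,H$ are known, while $A$, $B$ and $f$ are not. We are given a quadratic form
\begin{equation}\label{sigma}
\sigma(x,v):=x^\top Qx+2x^\top Sv+v^\top Rv
\end{equation}
with $Q=Q^\top$ and $R\prec0$. A map $f$ is \emph{admissible} if $\sigma(x,f(t,Hx))\ge0$ for all $t$ and $x$, and the nonlinearity of the plant is assumed admissible. In \cite{luppi} the constraint is first written for $z=Hx$ with weights $\hat Q,\hat S,\hat R$, which corresponds to $Q=H^\top\hat QH$, $S=H^\top\hat S$ and $R=\hat R$. It is called \emph{regular} there if it holds strictly at some point.

\begin{definition}
A gain $K$ is \emph{absolutely stabilizing} if, under $u=Kx$, the origin of \eqref{plant} is globally uniformly asymptotically stable for every admissible $f$. \qedp
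\end{definition}

Definite matrices are symmetric by convention, so every LMI includes the symmetry of its diagonal blocks. A star denotes a block determined by symmetry. We write $|\cdot|$ for the Euclidean norm, $|x|_P^2:=x^\top Px$, and $\varphi\prec0$ when a quadratic form $\varphi$ is negative definite.

\subsection{Problem formulation}
An experiment of length $T$ on \eqref{plant} produces
\begin{align*}
U_0&:=[\,u(0)\ \cdots\ u(T-1)\,],\\
X_0&:=[\,x(0)\ \cdots\ x(T-1)\,],\\
X_1&:=[\,x(1)\ \cdots\ x(T)\,],\\
F_0&:=[\,v(0)\ \cdots\ v(T-1)\,].
\end{align*}

\begin{assume}\label{as:data}
These four matrices are available and free of noise, so that $X_1=AX_0+BU_0+LF_0$. \qedp
\end{assume}

The task is to compute from them an absolutely stabilizing gain, together with a quadratic Lyapunov function that certifies it.

\section{Learning control from data: a direct proof}\label{sec:main}
We use the representation of \cite{formulas,luppi}. Put $Z:=X_1-LF_0$, so that $Z=AX_0+BU_0$. For $G\in\R^{T\times n}$,
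\begin{equation}\label{loop}
X_0G=I,\ \ K=U_0G\quad\Longrightarrow\quad A+BK=ZG.
\end{equation}
The increment of $|x|_P^2$ along this closed loop is the quadratic form
\[
\Delta_P(x,v):=|ZGx+Lv|_P^2-|x|_P^2 .
\]
Call $(G,P)$ a \emph{Lyapunov pair} if $X_0G=I$, $P\succ0$, and
\begin{equation}\label{decrease}
\Delta_P(x,v)<0\ \text{ for all }(x,v)\neq0\text{ with }\sigma(x,v)\ge0 .
\end{equation}
This is the property studied in \cite[Theorem 1]{luppi}, where the requirement $X_0G=I$ is part of the definition of $G$.

For $Y\in\R^{T\times n}$ and $Q\succeq0$, let
\[
\cM(Y):=\begin{bmatrix}
-X_0Y& X_0YS& Y^\top Z^\top& X_0YQ^{1/2}\\
\star& R& L^\top&0\\
\star&\star&-X_0Y&0\\
\star&\star&\star&-I
\end{bmatrix}.
\]
Let $\cM_0(Y)$ consist of the first three block rows and columns. It does not involve $Q$, so it is defined for every $Q$.

\begin{theorem}\label{th:main}
{\it (Luppi, De Persis and Tesi)} Consider \eqref{plant}--\eqref{sigma} under Assumption \ref{as:data}. A Lyapunov pair exists
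\begin{enumerate}
\item for $Q\succeq0$, if and only if $\cM(Y)\prec0$ for some $Y$;
\item for $Q=0$, if and only if $\cM_0(Y)\prec0$ for some $Y$;
\item for $Q\preceq0$, if $\cM_0(Y)\prec0$ for some $Y$.
\end{enumerate}
In each case, every solution $Y$ yields the absolutely stabilizing gain $K=U_0Y(X_0Y)^{-1}$.
\end{theorem}

{\it Proof.} \emph{The identity.} Either LMI forces $X_0Y\succ0$. Matrices $Y$ with $X_0Y\succ0$ correspond one-to-one to pairs $(G,P)$ with $X_0G=I$ and $P\succ0$, through $P=(X_0Y)^{-1}$ and $G=YP$. Let $Q\succeq0$, $x^+:=ZGx+Lv$ and $\zeta:=\col(Px,v,Py,r)$ with $y,r\in\R^n$. Multiplying out gives
\begin{align*}
\zeta^\top\cM(Y)\zeta
={}&-|x|_P^2+2x^\top Sv+v^\top Rv\\
&+2y^\top Px^+-|y|_P^2+2r^\top Q^{1/2}x-|r|^2\\
={}&(\Delta_P+\sigma)(x,v)\\
&-|y-x^+|_P^2-|r-Q^{1/2}x|^2 .
\end{align*}
Since $(x,v,y-x^+,r-Q^{1/2}x)$ is an invertible linear function of $\zeta$,
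\begin{equation}\label{equiv}
\cM(Y)\prec0\quad\Longleftrightarrow\quad\Delta_P+\sigma\prec0 .
\end{equation}
For $Q=0$ we have $\cM=\operatorname{diag}(\cM_0,-I)$, so case 2) is contained in case 1).

\emph{Sufficiency.} In case 1) the LMI gives $\Delta_P+\sigma\prec0$ by \eqref{equiv}. The same holds in case 3): apply \eqref{equiv} with $Q$ replaced by $0$, then add $x^\top Qx\le0$. This proves \eqref{decrease}. It also gives $\Delta_P+\sigma\le-c|x|_P^2$ for some $c\in(0,1)$. By \eqref{loop}, the gain $K=U_0G=U_0Y(X_0Y)^{-1}$ then yields $|x(t+1)|_P^2\le(1-c)|x(t)|_P^2$ for every admissible $f$, so it is absolutely stabilizing.

\emph{Necessity.} Let $(G,P)$ be a Lyapunov pair and write $\xi=(x,v)$. On the compact set $\{|\xi|=1,\ \sigma(\xi)\ge0\}$ the form $\Delta_P$ is negative. For some $\varepsilon>0$, so is
\[
b(\xi):=\Delta_P(\xi)+\varepsilon|\xi|^2 .
\]
Equivalently, $\sigma$ is negative on the compact set $C:=\{|\xi|=1,\ b(\xi)\ge0\}$. This set contains the unit vectors $(0,v)$, where $b\ge\varepsilon$. Hence
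\begin{equation}\label{tau}
\tau:=\max_{\xi\in C}\ \frac{b(\xi)}{-\sigma(\xi)}
\end{equation}
is positive and is attained at a point $\eta$ with $b(\eta)>0$.

The quadratic form $\varphi:=b+\tau\sigma$ vanishes at $\eta$. By \eqref{tau} and homogeneity, $\varphi\le0$ wherever $b>0$, and thus on a neighborhood of $\eta$ in $\R^{n+q}$. The parallelogram law now gives, for all small $h\in\R^{n+q}$,
\begin{equation}\label{para}
2\varphi(h)=\varphi(\eta+h)+\varphi(\eta-h)-2\varphi(\eta)\le0 .
\end{equation}
By homogeneity $\varphi\le0$ everywhere, that is, $\Delta_P+\tau\sigma\le-\varepsilon|\xi|^2$. Dividing by $\tau$ gives $\Delta_{P/\tau}+\sigma\prec0$. By \eqref{equiv}, the matrix $Y=\tau GP^{-1}$ solves $\cM(Y)\prec0$. \qedp

\begin{rem}[The omitted hypotheses]
The statement in \cite{luppi} also assumes that $\col(U_0,X_0)$ has full row rank and, in cases 1) and 2), that the constraint is regular. Neither was used above. The rank condition serves to interpret the result, as observed in \cite[Remark 1]{luppi}: under it every gain has the form \eqref{loop}, so the search over $G$ misses none. That regularity can be dropped is in line with \cite{petersen,qmi}. Here it requires no additional argument. \qedp
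\end{rem}

\subsection{Discussion}

\subsubsection{Comparison with earlier arguments}
The necessity step proves the strict $S$-lemma itself. Replace $\Delta_P$ by any quadratic form that is negative at the nonzero points of $\{\sigma\ge0\}$. Either this form is negative definite, and the multiplier $0$ works, or it is nonnegative at some unit vector, which takes the role of $(0,v)$. Thus the result quoted in \cite{luppi} is fully accounted for by \eqref{tau} and \eqref{para}.

The saving can be located precisely. The inequality $b+\tau\sigma\le0$ bounds $\tau$ from below at points where $\sigma<0$, and from above at points where $\sigma>0$. The problem is to show that these bounds are compatible. Each of the three proofs in \cite{survey} does so in two stages. It first builds, from two given vectors, a third one at which a quadratic form takes a prescribed value. It then extracts the multiplier by separation, duality or a continuity argument. In our proof the upper bounds are never examined. The greatest of the lower bounds is attained inside the open set $\{b>0\}$, and \eqref{para} then delivers all the upper bounds at once. The single margin $\varepsilon$ makes the final inequality strict and also makes $\tau$ positive, so no degenerate multiplier has to be excluded.

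\subsubsection{An exact test for every $Q$}\label{sec:shift}
Case 3) is only sufficient, and indefinite $Q$ is not covered. The classical loop transformation \cite[Section 7.1]{khalil} reduces both to case 1). Put
\[
\bar Q:=Q-SR^{-1}S^\top,\qquad \bar Z:=Z-LR^{-1}S^\top X_0,
\]
and $w:=v+R^{-1}S^\top x$. If $X_0G=I$, then
\[
\sigma=x^\top\bar Qx+w^\top Rw,\qquad ZGx+Lv=\bar ZGx+Lw .
\]
An admissible $f$ exists and $R\prec0$, so $\bar Q\succeq0$. The proofs of \eqref{equiv} and of necessity treat $Z$ as an arbitrary matrix, so they apply in the coordinates $(x,w)$. Hence, whatever the sign of $Q$, a Lyapunov pair exists if and only if $\cM(Y)\prec0$ is feasible with $(Q,S,Z)$ replaced by $(\bar Q,0,\bar Z)$. A solution again gives $\Delta_P+\sigma\prec0$, so the formula for $K$ is unchanged.

\begin{example}
Let $x^+=u+v$, $H=1$ and $\sigma=(v-x)(2x-v)$, so that $Q=-2$, $S=3/2$ and $R=-1$. An experiment with $f(t,x)=x$ gives
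\[
U_0=[\,0\ \ 1\,],\quad X_0=F_0=[\,1\ \ 1\,],\quad X_1=[\,1\ \ 2\,].
\]
The inequality $\cM_0(Y)\prec0$ is infeasible. Indeed, by case 2) a solution would stabilize the plant under the constraint $v(3x-v)\ge0$. Taking $v=0$ and $v=3x$, we would get both $|K|<1$ and $|K+3|<1$.

On the other hand, $\bar Q=1/4$ and $\bar Z=[\,3/2\ \ 5/2\,]$. At $Y=\col(5,-3)$ the transformed LMI reads
\[
\begin{bmatrix}-2&0&0&1\\0&-1&1&0\\0&1&-2&0\\1&0&0&-1\end{bmatrix}\prec0,
\]
which holds and gives $K=-3/2$. So the converse of case 3) is false. \qedp
\end{example}

\subsection{Continuous-time systems}
Now replace $x^+$ by $\dot x$ in \eqref{plant}, with $f$ piecewise continuous in $t$ and locally Lipschitz in its second argument. Let $X_1$ collect the state derivatives at the sampling times. Lyapunov pairs are defined as before, with
\[
\Delta_P(x,v):=2x^\top P(ZGx+Lv),
\]
and the matrix of the LMI becomes
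\[
\cM^{c}(Y):=\begin{bmatrix}
ZY+Y^\top Z^\top& L+X_0YS& X_0YQ^{1/2}\\
\star&R&0\\
\star&\star&-I
\end{bmatrix}.
\]
Let $\cM_0^c(Y)$ consist of its first two block rows and columns. The next statement is \cite[Theorem 2]{luppi}. We make the condition $X_0Y\succ0$ explicit, since no diagonal block enforces it here.

\begin{theorem}\label{th:ct}
Under Assumption \ref{as:data}, the conclusions of Theorem \ref{th:main} hold for the continuous-time plant, with $\cM^c,\cM_0^c$ in place of $\cM,\cM_0$ and with $Y$ subject to $X_0Y\succ0$.
\end{theorem}

{\it Proof.} With the same change of variables and $\zeta:=\col(Px,v,r)$,
\[
\zeta^\top\cM^c(Y)\zeta=(\Delta_P+\sigma)(x,v)-|r-Q^{1/2}x|^2 .
\]
So \eqref{equiv} holds for $\cM^c$. The sufficiency step now ends with $\frac{d}{dt}|x|_P^2\le-c|x|_P^2$, which gives global existence and exponential decay. The necessity step used only that $\Delta_P$ is a quadratic form, is linear in $P$, and satisfies $\Delta_P(0,v)\ge0$. All three properties still hold. \qedp

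\section{Relaxing the knowledge of $L$}\label{sec:relax}
We return to discrete time. Following \cite[Section IV]{luppi}, suppose that $L$ is unknown but $v$ is measured online, and consider the feedback $u=Kx+Mv$. If
\begin{equation}\label{G12}
\begin{bmatrix}X_0\\F_0\end{bmatrix}
\begin{bmatrix}G_1&G_2\end{bmatrix}=I_{n+q},
\end{equation}
then the gains $K=U_0G_1$ and $M=U_0G_2$ satisfy $A+BK=X_1G_1$ and $L+BM=X_1G_2$. The closed loop is therefore $x^+=X_1G_1x+X_1G_2v$, and we recover \cite[Theorem 3]{luppi}.

\begin{theorem}
Let Assumption \ref{as:data} hold and let $Q\succeq0$. The following are equivalent.
\begin{enumerate}
\item There are $G_1,G_2$ obeying \eqref{G12} and $P\succ0$ such that \eqref{decrease} holds with $\Delta_P:=|X_1G_1x+X_1G_2v|_P^2-|x|_P^2$.
\item There are $Y_1\in\R^{T\times n}$ and $Y_2\in\R^{T\times q}$ with $F_0Y_1=0$, $X_0Y_2=0$ and $F_0Y_2=I$, such that $\cM(Y_1)\prec0$ holds with $(Z,L)$ replaced by $(X_1,X_1Y_2)$.
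\end{enumerate}
Given 2), the gains $K=U_0Y_1(X_0Y_1)^{-1}$ and $M=U_0Y_2$ make the origin globally uniformly asymptotically stable for every admissible $f$.
\end{theorem}

{\it Proof.} Fix $G_2=Y_2$, on which both statements impose the same equations. Apply the proof of Theorem \ref{th:main} with $(X_1,G_1,X_1G_2)$ in place of $(Z,G,L)$. In both directions $Y_1$ is $G_1$ multiplied on the right by an invertible matrix, so $F_0G_1=0$ is equivalent to $F_0Y_1=0$. \qedp

\section{Conclusions}\label{sec:concl}
The conditions of Luppi, De Persis and Tesi follow from a completion of squares and from the fact that a quadratic form with a local maximum is negative semidefinite. The argument needs neither a separation theorem nor a regular constraint, and it also covers continuous time and feedback of the measured nonlinearity. As in \cite{luppi}, the data are noiseless, there is a single quadratic constraint, and necessity refers to quadratic Lyapunov functions.

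\begin{thebibliography}{99}

\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol. 54, pp. 325--329, 2005.

\bibitem{formulas} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Automatic Control}, vol. 65, pp. 909--924, 2020.

\bibitem{luppi} A. Luppi, C. De Persis, and P. Tesi, ``On data-driven stabilization of systems with quadratic nonlinearities,'' arXiv preprint, March 2021.

\bibitem{yakubovich} V. A. Yakubovich, ``S-procedure in nonlinear control theory,'' \emph{Vestnik Leningrad Univ. Math.}, vol. 4, pp. 73--93, 1977.

\bibitem{matrixfinsler} H. J. van Waarde and M. K. Camlibel, ``A matrix Finsler's lemma with applications to data-driven control,'' arXiv:2103.13461, 2021.

\bibitem{petersen} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' arXiv:2109.12175, 2021.

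\bibitem{qmi} H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, ``Quadratic matrix inequalities with applications to data-based control,'' arXiv:2203.12959, 2022.

\bibitem{survey} I. P\'olik and T. Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol. 49, pp. 371--418, 2007.

\bibitem{dines} L. L. Dines, ``On the mapping of quadratic forms,'' \emph{Bull. Amer. Math. Soc.}, vol. 47, pp. 494--498, 1941.

\bibitem{sturm} J. F. Sturm and S. Zhang, ``On cones of nonnegative quadratic functions,'' \emph{Math. Oper. Res.}, vol. 28, pp. 246--267, 2003.

\bibitem{yuan} Y. Yuan, ``On a subproblem of trust region algorithms for constrained optimization,'' \emph{Math. Programming}, vol. 47, pp. 53--63, 1990.

\bibitem{hauser} R. Hauser, ``The S-procedure via dual cone calculus,'' arXiv:1305.2444, 2013.

\bibitem{wang} M.-C. Wang, R.-L. Sheu, and H.-Q. Nguyen, ``Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities,'' arXiv:2608.30571, 2026.

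\bibitem{peregudin} A. Peregudin, ``Sharp quadratic majorants of weighted power means of quadratic forms,'' arXiv:2609.39921, 2026.

\bibitem{boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{finsler} P. Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol. 9, pp. 188--192, 1936.

\bibitem{uhlig} F. Uhlig, ``A recurring theorem about pairs of quadratic forms and extensions: A survey,'' \emph{Linear Algebra Appl.}, vol. 25, pp. 219--237, 1979.

\bibitem{more} J. J. Mor\'e, ``Generalizations of the trust region problem,'' \emph{Optim. Methods Softw.}, vol. 2, pp. 189--209, 1993.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}
\end{document}
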